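\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Proof of the Wasserstein Bounds for Decentralized\\ Stochastic Gradient Langevin Dynamics\\ and Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized stochastic gradient Langevin dynamics (DE-SGLD) and decentralized stochastic gradient Hamiltonian Monte Carlo (DE-SGHMC) let a network of agents sample from a posterior distribution without pooling their data. For smooth, strongly log-concave targets, G\"urb\"uzbalaban, Gao, Hu and Zhu proved that both algorithms converge linearly to a neighborhood of the target in the 2-Wasserstein distance. We give a short, self-contained proof of both theorems, with their error constants and over their full parameter ranges. The idea is to compare the algorithm with a reference network whose agents evaluate their gradients at a common exact sample. The disagreement in that network obeys a linear recursion, and one contraction estimate transfers its accuracy to the algorithm. The proof uses no stochastic calculus, no convergence theorem for centralized Langevin algorithms and no heavy-ball Lyapunov function.
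\end{abstract}

\section{Introduction}

When the data of a Bayesian model are spread over a network and cannot be collected in one place, the posterior must be sampled by agents who see only their own data and talk only to their neighbors. With $N$ agents the posterior has the form
\[
\pi(x)\propto e^{-f(x)},\qquad f=f_1+\dots+f_N,\qquad x\in\R^d,
\]
and agent $i$ has access to a stochastic gradient $\tilde\nabla f_i$ of $f_i$ alone. In DE-SGLD, each agent averages with its neighbors through a weight matrix $W$ and takes a Langevin step:
\begin{equation}\label{eq:sgld}
x_i^{(k+1)}=\sum_{j=1}^N W_{ij}x_j^{(k)}-\eta\tilde\nabla f_i\big(x_i^{(k)}\big)+\sqrt{2\eta}\,w_i^{(k+1)}.
\end{equation}
Here $\eta>0$ is the stepsize and the $w_i^{(k)}$ are independent standard Gaussian vectors. DE-SGHMC adds a momentum variable.

\citet{GGHZ} gave explicit Wasserstein bounds for both algorithms when the $f_i$ are smooth and strongly convex. Their proof for DE-SGLD first bounds the gradients along the trajectory, using an estimate of \citet{YLY} on the bias of decentralized gradient descent. It then bounds the disagreement between the agents, compares their average with a centralized Euler chain, and applies a theorem of \citet{DK} to that chain. Their proof for DE-SGHMC repeats these comparisons with one more auxiliary chain, after a long Lyapunov analysis of a perturbed heavy-ball method.

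\medskip
\noindent\textbf{Contributions.}
First, we prove the DE-SGLD theorem (Theorem~\ref{thm:sgld}) by a different comparison. The difficulty in \eqref{eq:sgld} is a feedback: the gradients create disagreement, and the disagreement moves the points at which the gradients are evaluated. We construct a reference network without this feedback, in which every gradient is evaluated at an exact sample $X_k\sim\pi$. Its average is $X_k$, its disagreement is a geometric sum, and the algorithm stays close to it because the noiseless update is a contraction (Proposition~\ref{prop:main}). This requires no prior estimate on the moments, gradients or disagreement of the actual iterates. When $W$ has a negative eigenvalue, an interval of large stepsizes may remain. There the claimed bound is so large that a crude moment estimate implies it.

Second, we deduce the DE-SGHMC theorem (Theorem~\ref{thm:hmc}) from the same proposition. In the regime of that theorem, DE-SGHMC is DE-SGLD with stepsize $\eta^2$ and a small additive input. A short induction bounds the input and replaces the heavy-ball analysis.

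Finally, the argument gives slightly more than the original statements. One transient term disappears from all the bounds, and the moment constant for DE-SGHMC is explicit and independent of the network.

\medskip
\noindent\textbf{Related literature.}
The decomposition of \citet{GGHZ} through a centralized Euler chain is retained in later work on the EXTRA and gradient-tracking variants \citep{EXTRA,DIGing}, and \citet{IZ} obtain bounds of the same shape for a proximal variant.

The individual tools below are known. \citet{LM} analyze noisy decentralized gradient descent as a contraction around its fixed point, and \citet{VMD} study decentralized SGD as a Markov chain in Wasserstein distance. Our treatment of large stepsizes follows the fixed-point approach, as does the moment bound of \citet{GGHZ}, and uses the penalized objective of \citet{YLY}. Recursions like the one in Lemma~\ref{lem:rec} appear in \citet{DK} and \citet{LM}. Coupling a sampler with a stationary process is standard \citep{DM,DK}; see \citet{PDM} for the federated setting. A Langevin step is one leapfrog step of Hamiltonian Monte Carlo \citep{Neal}, and comparisons with the exact Hamiltonian chain are made in \citet{DE} and \citet{CCNW}. Subtracting a corrector before applying a contraction is also a familiar device, which \citet{PW} use to obtain a sharper bias bound for the centralized algorithm. What we add is the reference network \eqref{eq:ref} and the reduction of both theorems to it.

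\section{Preliminaries and Background}

\paragraph{Decentralized setting.}
There are $N\ge2$ agents. The matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1^W>\lambda_2^W\ge\dots\ge\lambda_N^W>-1$. We put
\[
\bg:=\max\{|\lambda_2^W|,|\lambda_N^W|\}<1,\qquad \cW:=W\otimes I_d .
\]
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, $\kappa:=L/\mu\ge1$, and $x_*$ is the minimizer of $f$. The function $F(x):=\sum_i f_i(x_i)$ of the stacked vector $x=(x_1,\dots,x_N)\in\R^{Nd}$ is then $\mu$-strongly convex and $L$-smooth, as is $f/N$ on $\R^d$. We use the textbook inequality \citep[Theorem~2.1.12]{Nesterov}
\begin{equation}\label{eq:coco}
(L+\mu)\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\mu L\|x-y\|^2+\|\nabla F(x)-\nabla F(y)\|^2 .
\end{equation}

\paragraph{Hamiltonian dynamics.}
The flow of $\ddot q=-\nabla f(q)/N$ conserves the energy $H(q,\dot q):=f(q)+\frac N2\|\dot q\|^2$ and, by Liouville's theorem, Lebesgue measure on $\R^{2d}$.\footnote{A Lipschitz gradient suffices: mollify $f$, and note that the flows converge uniformly by Gronwall's inequality.} It therefore preserves the probability measure proportional to $e^{-H}$, which is $\pi\otimes\mathcal N(0,I_d/N)$.

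\paragraph{Notations.}
We identify $z\in\R^d$ with $(z,\dots,z)\in\R^{Nd}$ whenever a stacked vector is called for. The average $Px:=\bar x:=\frac1N\sum_i x_i$ and the disagreement $Qx:=x-\bar x$ are then complementary orthogonal projections. They commute with $\cW$, and
\[
P\cW=P,\qquad \|\cW Qx\|\le\bg\|Qx\|,\qquad P\nabla F(z)=\nabla f(z)/N\quad(z\in\R^d).
\]
For a random or deterministic stacked vector $Z$ we use the norm
\[
\nm{Z}:=\Big(\frac1N\sum_{i=1}^N\E\|Z_i\|^2\Big)^{1/2},
\]
which is the usual $L^2$ norm for $\R^d$-valued vectors. We abbreviate
\[
r:=\nm{x^{(0)}-x_*},\qquad g:=\nm{\nabla F(x_*)},\qquad \nu_h:=h\sigma^2+2d,
\]
where $\sigma^2$ is the noise level in Assumption~\ref{ass} below.

\paragraph{Wasserstein distance.}
The distance $\cW_2$ between two laws is the least $L^2$ distance between random vectors having those laws. Write $\Law(Z)$ for the law of $Z$. For any $X\sim\pi$, the definition and the Cauchy--Schwarz inequality give
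\begin{equation}\label{eq:W2}
\cW_2(\Law(\bar x),\pi)\le\nm{\bar x-X}\le\nm{x-X},\qquad
\frac1N\sum_{i=1}^N\cW_2(\Law(x_i),\pi)\le\nm{x-X}.
\end{equation}

\section{Decentralized Stochastic Gradient Langevin Dynamics}

Let $\cF_k$ be generated by the initial state and the randomness of the first $k$ iterations, so that $w^{(k+1)}$ is independent of $\cF_k$. We use the noise model of \citet{GGHZ}, spelling out the convention that the gradient oracles are sampled independently of the injected Gaussian noise.

\begin{assumption}\label{ass}
Given $\cF_k$ and $w^{(k+1)}$, the errors $\xi_i^{(k+1)}:=\tilde\nabla f_i(x_i^{(k)})-\nabla f_i(x_i^{(k)})$, $1\le i\le N$, are independent and centered. Moreover, $\E\|\xi_i^{(k+1)}\|^2\le\sigma^2$.
\end{assumption}

In particular, for every $h>0$,
\begin{equation}\label{eq:noise}
\nm{\bar\xi^{(k+1)}}^2\le\sigma^2/N,\qquad \nm{\sqrt{2h}\,w^{(k+1)}-h\xi^{(k+1)}}^2\le h\nu_h .
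\end{equation}

We now recall the constants of \citet{GGHZ}. Three expressions occur in both theorems:
\begin{gather*}
A_k(h):=(1-\mu h)^k\Big(\nm{\bar x^{(0)}-x_*}+\sqrt{\tfrac{2d}{\mu N}}\Big),\qquad
J(h):=1.65\,\kappa\sqrt{\tfrac dN}+\frac{\sigma}{\sqrt{\mu(1-hL/2)N}},\\
K(h):=\Big(\frac{h}{\mu(1-hL/2)}+\frac{(1+hL)^2}{\mu^2(1-hL/2)^2}\Big)^{1/2}\ \ge\ \frac1\mu .
\end{gather*}
For DE-SGLD, let $\delta:=1+\lambda_N^W-\eta L$ and $D^2:=N(D_1^2+D_2^2+D_3^2+D_4^2)$, where
\begin{gather*}
D_1:=2Lr,\qquad D_2:=\frac{\sqrt8\,LC_1\eta}{1-\bg},\qquad D_3:=L\sqrt{\frac{2\nu_\eta}{\mu\delta}},\qquad D_4:=2g,\\
C_1:=\Big(1+\frac{2(L+\mu)}{\mu}\Big)\bar C_1,\qquad \bar C_1:=\Big(2L\sum_{i=1}^N\big(f_i(0)-\min f_i\big)\Big)^{1/2}.
\end{gather*}

\begin{theorem}\label{thm:sgld}
Let $\E\|x^{(0)}\|^2<\infty$ and $0<\eta<\min\big(\frac{1+\lambda_N^W}{L},\frac1{L+\mu}\big)$. For all $k\ge0$, the iterates \eqref{eq:sgld} satisfy
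\begin{align*}
\cW_2\big(\Law(\bar x^{(k)}),\pi\big)&\le A_k(\eta)+\sqrt\eta\,E_1,\\
\frac1N\sum_{i=1}^N\cW_2\big(\Law(x_i^{(k)}),\pi\big)&\le A_k(\eta)+2\bg^k\nm{x^{(0)}}+\sqrt\eta\,E_2+\eta E_3,
\end{align*}
where
\begin{gather*}
E_1:=J(\eta)+2LK(\eta)\Big(\frac{\eta D^2}{N(1-\bg)^2}+\frac{\nu_\eta}{1-\bg^2}\Big)^{1/2},\\
E_2:=E_1+\frac{2\sqrt{2d}}{\sqrt{1-\bg^2}},\qquad
E_3:=\frac{2D}{\sqrt N(1-\bg)}+\frac{2\sigma}{\sqrt{1-\bg^2}}.
\end{gather*}
\end{theorem}

\begin{remark}
This is the main theorem of \citet[Section~3]{GGHZ}, except that both right-hand sides there contain the additional nonnegative term
\begin{equation}\label{eq:extra}
2L\bg\Big(\frac{\theta^k-\bg^{2k}}{\theta-\bg^2}\Big)^{1/2}\nm{x^{(0)}},\qquad \theta:=1-h\mu\Big(1-\frac{hL}2\Big),
\end{equation}
with $h=\eta$. We do not need this term.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sgld}}\label{sec:pf1}

To cover both algorithms at once, we study the recursion
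\begin{equation}\label{eq:gen}
x^{(k+1)}=T\big(x^{(k)}\big)-h\xi^{(k+1)}+\sqrt{2h}\,w^{(k+1)}+u^{(k)},\qquad T(x):=\cW x-h\nabla F(x),
\end{equation}
where the input $u^{(k)}$ is determined by $\cF_k$ and $w^{(k+1)}$. DE-SGLD is the case $h=\eta$, $u^{(k)}=0$.

\subsubsection{Three elementary facts}

We need a Lipschitz constant for $T$, a bound for noisy contractions, and a sequence of exact samples that nearly follows the Langevin recursion. Each takes a few lines to prove; see Appendix~\ref{app:A}.

\begin{lemma}\label{lem:T}
The map $T$ is Lipschitz with constant $\max\{1-\mu h,\ hL-\lambda_N^W\}$. This constant equals $1-\mu h$ when $h(L+\mu)\le1+\lambda_N^W$.
\end{lemma}

\begin{lemma}\label{lem:rec}
Let $0\le\rho<1$ and $a_k,m\ge0$. Suppose that $\nm{Z_0}<\infty$ and $Z_{k+1}=Y_k+\zeta_k$, where $\nm{Y_k}\le\rho\nm{Z_k}+a_k$, $\nm{\zeta_k}\le m$ and $\E\langle Y_k,\zeta_k\rangle=0$. Then
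\[
\nm{Z_k}\le\rho^k\nm{Z_0}+\sum_{j<k}\rho^{k-1-j}a_j+\frac m{\sqrt{1-\rho^2}}.
\]
\end{lemma}

Draw $X_0\sim\pi$ independently of everything else and adjoin it to every $\cF_k$. This does not affect Assumption~\ref{ass}.

\begin{lemma}\label{lem:X}
For every $h>0$ there are $\cF_k$-measurable vectors $X_k\sim\pi$ such that
\begin{equation}\label{eq:X}
X_{k+1}=X_k-\frac hN\nabla f(X_k)+\sqrt{2h}\,\bar w^{(k+1)}+\Delta_k,\qquad \nm{\Delta_k}\le\frac{hL}2\sqrt{\frac{hd}N},
\end{equation}
where $\Delta_k\in\R^d$ is a function of $X_k$ and $\bar w^{(k+1)}$. Moreover, $\nm{X_k-x_*}\le\sqrt{d/(\mu N)}$.
\end{lemma}

\subsubsection{$L^2$ distance between the iterates and a reference network}

The next proposition is the core of the proof. Put
\[
M:=\mu r+g+L\sqrt{\frac d{\mu N}},\qquad S:=\frac{hM}{1-\bg}+\sqrt{\frac{h\nu_h}{1-\bg^2}} .
\]

\begin{proposition}\label{prop:main}
Let $h(L+\mu)\le1+\lambda_N^W$ and $\sup_k\nm{u^{(k)}}\le\varepsilon$. Then the iterates \eqref{eq:gen} satisfy
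\[
\nm{\bar x^{(k)}-X_k}\le B_k,\qquad \nm{x^{(k)}-X_k}\le B_k+\bg^k\nm{x^{(0)}}+S,
\]
where $B_k:=A_k(h)+\sqrt h\,J(h)+\kappa S+\varepsilon/(\mu h)$.
\end{proposition}

\begin{proof}
Define the reference network by $y^{(0)}:=X_0+Qx^{(0)}$ and
\begin{equation}\label{eq:ref}
y^{(k+1)}:=\cW y^{(k)}-h\nabla F(X_k)-hQ\xi^{(k+1)}+\sqrt{2h}\,w^{(k+1)}+\Delta_k .
\end{equation}

\emph{Its average is an exact sample.} Applying $P$ to \eqref{eq:ref} and comparing with \eqref{eq:X}, we get $Py^{(k)}=X_k$ by induction. Thus $y^{(k)}-X_k=Qy^{(k)}$.

\emph{Its disagreement is small.} Applying $Q$ to \eqref{eq:ref} gives the linear recursion
\[
Qy^{(k+1)}=\big[\cW Qy^{(k)}-hQ\nabla F(X_k)\big]+Q\big(\sqrt{2h}\,w^{(k+1)}-h\xi^{(k+1)}\big).
\]
The bracket is $\cF_k$-measurable and the last term is centered given $\cF_k$. Also $\nm{\nabla F(X_k)}\le g+L\nm{X_k-x_*}\le M-\mu r$. Lemma~\ref{lem:rec} with $\rho=\bg$, together with \eqref{eq:noise}, yields
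\begin{equation}\label{eq:y}
\nm{y^{(k)}-X_k}\le\bg^k b+R,\qquad b:=\nm{Qx^{(0)}},\qquad R:=S-\frac{h\mu r}{1-\bg}.
\end{equation}
Note that $b\le\nm{x^{(0)}}$, and that $b\le r$ because $Qx_*=0$.

\emph{The algorithm follows it.} Subtracting \eqref{eq:ref} from \eqref{eq:gen},
\[
x^{(k+1)}-y^{(k+1)}=\Big[T(x^{(k)})-T(y^{(k)})-h\big(\nabla F(y^{(k)})-\nabla F(X_k)\big)-\Delta_k+u^{(k)}\Big]-h\bar\xi^{(k+1)} .
\]
The bracket is determined by $\cF_k$ and $w^{(k+1)}$, so it is orthogonal to $\bar\xi^{(k+1)}$. By Lemma~\ref{lem:T}, \eqref{eq:X} and \eqref{eq:y}, its norm is at most
\[
(1-\mu h)\nm{x^{(k)}-y^{(k)}}+hL(\bg^k r+R)+\frac{hL}2\sqrt{\frac{hd}N}+\varepsilon .
\]
Apply Lemma~\ref{lem:rec} with $\rho=1-\mu h\in[0,1)$. Since $1-\rho^2\ge\mu h$ and $\sum_{j<k}\rho^{k-1-j}\bg^j\le1/(1-\bg)$,
\[
\nm{x^{(k)}-y^{(k)}}\le\rho^k\nm{\bar x^{(0)}-X_0}
+\underbrace{\frac{hLr}{1-\bg}+\kappa R}_{=\ \kappa S}
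+\underbrace{\frac\kappa2\sqrt{\frac{hd}N}+\sigma\sqrt{\frac h{\mu N}}}_{\le\ \sqrt h\,J(h)}
+\frac\varepsilon{\mu h}.
\]
The first term is at most $A_k(h)$ by Lemma~\ref{lem:X}, so $\nm{x^{(k)}-y^{(k)}}\le B_k$. The first claim follows because $\bar x^{(k)}-X_k=P(x^{(k)}-y^{(k)})$. The second follows on adding \eqref{eq:y}.
\end{proof}

\subsubsection{Completing the proof of Theorem~\ref{thm:sgld}}

Take $h=\eta$ and $u^{(k)}=0$.

\medskip
\noindent\emph{Case 1: $\eta(L+\mu)\le1+\lambda_N^W$.} This is the only case if $\lambda_N^W\ge0$. Since $\nu_\eta\ge2d$ and $\delta\le2$, the Cauchy--Schwarz inequality gives
\[
M\le\frac{D_1}2+\frac{D_4}2+\frac{D_3}{\sqrt2}\le\frac D{\sqrt N},
\qquad\text{so}\qquad
S\le\frac{\eta D}{\sqrt N(1-\bg)}+\sqrt{\frac{\eta\nu_\eta}{1-\bg^2}} .
\]
Using $LK(\eta)\ge\kappa$ and $\sqrt{\nu_\eta}\le\sqrt\eta\,\sigma+\sqrt{2d}$, we read off
\[
\sqrt\eta\,J(\eta)+\kappa S\le\sqrt\eta\,E_1,\qquad S\le\sqrt\eta\,(E_2-E_1)+\eta E_3 .
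\]
Both claims now follow from Proposition~\ref{prop:main} and \eqref{eq:W2}.

\medskip
\noindent\emph{Case 2: $\eta(L+\mu)>1+\lambda_N^W$.} Now $0<\delta<\eta\mu<\frac12$ and $1-\bg\le1+\lambda_N^W<2\eta L$. The latter gives
\[
\sqrt\eta\,E_1\ge\frac D{\mu\sqrt N},\qquad D_2\ge\sqrt2\,C_1\ge5\sqrt2\,\bar C_1 .
\]
By \eqref{eq:W2}, it is therefore enough to show that $\nm{x^{(k)}-X_0}\le D/(\mu\sqrt N)$.

Let $x^\circ$ minimize the $\mu$-strongly convex function $U(x):=F(x)+\frac1{2\eta}\langle x,(I-\cW)x\rangle$. Since $U(x_*)=f(x_*)\le f(0)$ and $U\ge\sum_i\min f_i$,
\[
\frac{\mu N}2\nm{x^\circ-x_*}^2\le U(x_*)-U(x^\circ)\le\frac{\bar C_1^2}{2L},
\qquad\text{so}\qquad 2\nm{x^\circ-x_*}\le\frac{\sqrt2\,\bar C_1}\mu\le\frac{D_2}{5\mu}.
\]
The map $T=I-\eta\nabla U$ fixes $x^\circ$ and is $(1-\delta)$-Lipschitz by Lemma~\ref{lem:T}. Lemma~\ref{lem:rec} and \eqref{eq:noise} give $\nm{x^{(k)}-x^\circ}\le\nm{x^{(0)}-x^\circ}+\sqrt{\eta\nu_\eta/\delta}$. Using $\eta\le1/(2\mu)$ and $d/N\le\nu_\eta/4\le\nu_\eta/(8\delta)$, we conclude that
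\[
\nm{x^{(k)}-X_0}\le r+2\nm{x^\circ-x_*}+\sqrt{\frac{\eta\nu_\eta}\delta}+\sqrt{\frac d{\mu N}}
\le\frac1\mu\Big(\frac{D_1}2+\frac{D_2}5+\frac{D_3}2+\frac{D_3}4\Big)\le\frac D{\mu\sqrt N}.
\]
The last step is Cauchy--Schwarz with $\frac14+\frac1{25}+\frac9{16}<1$. \hfill$\Box$

\section{Decentralized Stochastic Gradient Hamiltonian Monte Carlo}

With friction $\gamma>0$ and $\beta:=1-\gamma\eta$, the stacked form of DE-SGHMC is
\begin{align}
v^{(k+1)}&=\beta v^{(k)}-\eta\nabla F\big(x^{(k)}\big)-\eta\xi^{(k+1)}+\sqrt{2(1-\beta)}\,w^{(k+1)},\label{eq:v}\\
x^{(k+1)}&=\cW x^{(k)}+\eta v^{(k+1)},\label{eq:x}
\end{align}
where the gradient noise again satisfies Assumption~\ref{ass}.

\begin{theorem}\label{thm:hmc}
Let $\E\|x^{(0)}\|^2$ and $\E\|v^{(0)}\|^2$ be finite. There is a constant $c_5$, given in Lemma~\ref{lem:stab} and independent of $\eta$, $\gamma$ and $W$, with the following property. If
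\begin{equation}\label{eq:range}
0<\eta^2\le\frac{1+\lambda_N^W}{2(L+\mu)},\qquad 0\le\beta\le\frac{\mu^2\eta^4}8,
\end{equation}
then for all $k\ge0$ we have $\max\big(\E\|v^{(k)}\|^2,\E\|x^{(k)}\|^2\big)\le c_5$ and
\begin{align*}
\cW_2\big(\Law(\bar x^{(k)}),\pi\big)&\le A_k(\eta^2)+\eta E_4,\\
\frac1N\sum_{i=1}^N\cW_2\big(\Law(x_i^{(k)}),\pi\big)&\le A_k(\eta^2)+\sqrt2\,\bg^k\nm{x^{(0)}}+\eta E_5,
\end{align*}
where
\begin{align*}
E_4&:=J(\eta^2)+\sqrt2\,K(\eta^2)\bigg[\Big(\frac{\beta^2c_5}{\eta^4N}+\frac{2L^2c_5}{N(1-\bg)^2}\Big)^{1/2}+\frac{1-\sqrt{1-\beta}}{\eta^2}\sqrt{\frac dN}\bigg],\\
E_5&:=E_4+\frac{\sqrt{2c_5}}{\sqrt N(1-\bg)}.
\end{align*}
Both $E_4$ and $E_5$ are $\mathcal O(1)$ as $\eta\to0$.
\end{theorem}

\begin{remark}
This contains the main theorem of \citet[Section~4]{GGHZ}. That theorem has the same stepsize condition, carries the extra term \eqref{eq:extra} with $h=\eta^2$, and requires
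\[
0\le\beta\le\min\Big(\tfrac14(1+\lambda_N^W-4\eta^2\mu),\ \eta^3\sqrt{c_1\mu^3(1+\lambda_N^W)/64}\Big)
\]
for a quantity $c_1\in(0,\eta^2\mu/2]$. This requirement implies $\beta\le\mu^2\eta^4/8$, and the choice $\gamma=1/\eta$ always meets it. As here, the constant $c_5$ there is a uniform second-moment bound whose existence is part of the result. Appendix~\ref{app:C} shows in addition that any such bound may be used in $E_4$ and $E_5$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:hmc}}\label{sec:pf2}

Put $h:=\eta^2$. Substituting \eqref{eq:v} into \eqref{eq:x} gives the recursion \eqref{eq:gen} with
\begin{equation}\label{eq:u}
u^{(k)}=\eta\beta v^{(k)}-\big(1-\sqrt{1-\beta}\big)\sqrt{2h}\,w^{(k+1)},\qquad
\nm{u^{(k)}}\le\eta\beta\big(\nm{v^{(k)}}+\sqrt{2d}\big).
\end{equation}
By \eqref{eq:range}, we have $h(L+\mu)\le\min(1,1+\lambda_N^W)$ and
\begin{equation}\label{eq:beta}
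\beta(1+\kappa)\le\frac\beta{\mu h}\le\frac{\mu h}8\le\frac1{16}.
\end{equation}
To apply Proposition~\ref{prop:main}, we need only a bound on the velocities.

\subsubsection{Uniform $L^2$ bounds on the iterates}

Define
\[
\Lambda:=r+\frac g\mu+\sqrt{\frac{2d+\sigma^2/L}\mu},\qquad V:=\max\big\{\nm{v^{(0)}},\,3\sqrt L\,\Lambda\big\}.
\]
Since $\eta\le1/\sqrt L\le1/\sqrt\mu$,
\begin{equation}\label{eq:V}
\eta\mu r+\eta g+\sqrt{\nu_h}+\eta L\Lambda\le\sqrt\mu\,\Lambda+\sqrt L\,\Lambda\le\tfrac23V .
\end{equation}
The following lemma is proved by induction in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:stab}
Under \eqref{eq:range}, $\nm{v^{(k)}}\le V$ and $\nm{x^{(k)}-x_*}\le V/\sqrt L$ for all $k\ge0$. Hence $\E\|v^{(k)}\|^2$ and $\E\|x^{(k)}\|^2$ are at most
\[
c_5:=N\max\big\{V,\ \nm{x_*}+V/\sqrt L\big\}^2 .
\]
\end{lemma}

\subsubsection{Completing the proof of Theorem~\ref{thm:hmc}}

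Let $s:=\eta V/(1-\bg)$. Since $c_5\ge NV^2$ and $LK(h)\ge\kappa$,
\begin{equation}\label{eq:E45}
\eta E_4\ge\eta J(h)+2\kappa s,\qquad \eta(E_5-E_4)\ge s .
\end{equation}
By \eqref{eq:V} we have $\sqrt{2d}\le V$, so \eqref{eq:u} allows us to take $\varepsilon=2\eta\beta V$ in Proposition~\ref{prop:main}. Using $\sqrt{1-\bg^2}\ge1-\bg$ and $\sqrt{d/(\mu N)}\le\Lambda$, we obtain from \eqref{eq:V} and \eqref{eq:beta}
\[
S\le\frac{\eta\,(\eta M+\sqrt{\nu_h})}{1-\bg}\le\frac23s,\qquad \frac\varepsilon{\mu h}\le\frac{\eta V}8\le\frac s8 .
\]
Thus $B_k\le A_k(h)+\eta J(h)+\kappa s$, and both Wasserstein bounds follow from Proposition~\ref{prop:main}, \eqref{eq:E45} and \eqref{eq:W2}. Finally, $1-\sqrt{1-\beta}\le\beta=\mathcal O(\eta^4)$ shows that $E_4$ and $E_5$ are $\mathcal O(1)$. \hfill$\Box$

\section{Conclusion}

The Wasserstein bounds for DE-SGLD and DE-SGHMC rest on one comparison, with a network that evaluates its gradients at exact samples. The comparison tolerates a small additive input, and this is all that momentum contributes in the regime $\gamma\approx1/\eta$ considered by \citet{GGHZ}. We have not tried to improve the order of the bias in the stepsize or to treat small friction.

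\appendix

\section{Proofs of the Lemmas in Section~\ref{sec:pf1}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:T}}
Let $c:=(L+\mu)/2$ and $\Phi(x):=\nabla F(x)-cx$. Expanding the square and using \eqref{eq:coco},
\begin{equation}\label{eq:Phi}
\|\Phi(x)-\Phi(y)\|^2\le(c^2-\mu L)\|x-y\|^2=\Big(\frac{L-\mu}2\Big)^2\|x-y\|^2 .
\end{equation}
Now $T=(\cW-hcI)-h\Phi$, and the symmetric matrix $\cW-hcI$ has norm $\max\{1-hc,\ hc-\lambda_N^W\}$. Adding $h(L-\mu)/2$ gives the stated constant. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:rec}}
Let $t_0:=\nm{Z_0}$, $t_{k+1}:=\rho t_k+a_k$ and $\ell:=m/\sqrt{1-\rho^2}$. The claim is that $\nm{Z_k}\le t_k+\ell$. It holds for $k=0$. If it holds for $k$, then by orthogonality
\[
\nm{Z_{k+1}}^2\le(t_{k+1}+\rho\ell)^2+(1-\rho^2)\ell^2\le(t_{k+1}+\ell)^2 . \tag*{$\Box$}
\]

\subsection{Proof of Lemma~\ref{lem:X}}
Given $X_k\sim\pi$, solve $\ddot q=-\nabla f(q)/N$ with $q(0)=X_k$ and $\dot q(0)=\bar w^{(k+1)}$. Set $X_{k+1}:=q(\tau)$ with $\tau:=\sqrt{2h}$. The initial pair has the invariant law $\pi\otimes\mathcal N(0,I_d/N)$. Hence $X_{k+1}\sim\pi$ and $\nm{\dot q(t)}=\sqrt{d/N}$ for all $t$, so that $\nm{q(t)-q(0)}\le t\sqrt{d/N}$. Taylor's formula gives \eqref{eq:X} with
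\[
\Delta_k=-\frac1N\int_0^\tau(\tau-t)\big(\nabla f(q(t))-\nabla f(q(0))\big)\,dt,
\]
and therefore
\[
\nm{\Delta_k}\le L\sqrt{\frac dN}\int_0^\tau(\tau-t)\,t\,dt=\frac{\sqrt2}3\,hL\sqrt{\frac{hd}N}\le\frac{hL}2\sqrt{\frac{hd}N}.
\]
For the last claim, strong convexity and integration by parts against $e^{-f}$ give
\[
N\mu\,\E\|X_k-x_*\|^2\le\E\langle\nabla f(X_k),X_k-x_*\rangle=d . \tag*{$\Box$}
\]

\section{Proof of the Lemma in Section~\ref{sec:pf2}}\label{app:B}

The noise $n_k:=\sqrt{2(1-\beta)}\,w^{(k+1)}-\eta\xi^{(k+1)}$ is centered given $\cF_k$, and $\nm{n_k}^2\le\nu_h$. By \eqref{eq:v} and \eqref{eq:x},
\[
x^{(k+1)}-x_*=\big[T(x^{(k)})-T(x_*)-h\nabla F(x_*)+\eta\beta v^{(k)}\big]+\eta n_k .
\]
Suppose that $\nm{v^{(j)}}\le V$ for all $j\le k$, as is true for $k=0$. Lemmas~\ref{lem:T} and~\ref{lem:rec} give
\[
\nm{x^{(k)}-x_*}\le r+\frac{hg+\eta\beta V}{\mu h}+\sqrt{\frac{\nu_h}\mu}\le\Lambda+\frac{\beta V}{\mu\eta}.
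\]
By \eqref{eq:beta}, this is at most $\Lambda+\eta V/16\le V/\sqrt L$. Inserting the displayed bound into \eqref{eq:v} and using \eqref{eq:beta} and \eqref{eq:V},
\[
\nm{v^{(k+1)}}\le\beta V+\eta g+\eta L\Big(\Lambda+\frac{\beta V}{\mu\eta}\Big)+\sqrt{\nu_h}\le\beta(1+\kappa)V+\frac23V\le V .
\]
This closes the induction and proves Lemma~\ref{lem:stab}. \hfill$\Box$

\section{Discussion of the Constant $c_5$}\label{app:C}

The proofs above are complete without this appendix. We show here that the two Wasserstein bounds of Theorem~\ref{thm:hmc} hold for \emph{every} $c_5\ge\sup_{k\ge0}\E\|v^{(k)}\|^2$, so nothing is lost by the particular choice in Lemma~\ref{lem:stab}.

Redefine $V:=\sqrt{c_5/N}$ and $s:=\eta V/(1-\bg)$, so that \eqref{eq:E45} still holds. Let $b_k:=\nm{Qx^{(k)}}$. By \eqref{eq:x}, $b_{k+1}\le\bg b_k+\eta V$, and hence $b_k\le s+\bg^k(b_0-s)$. Orthogonality in \eqref{eq:v} gives
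\[
\nm{\beta v^{(k)}-\eta\nabla F(x^{(k)})}^2+2(1-\beta)d\le V^2 .
\]
Thus $\eta\nm{\nabla F(x^{(k)})}\le(1+\beta)V$ and $\sqrt{2d}\le2V$; in particular $\nm{u^{(k)}}\le3\eta\beta V$. By strong convexity,
\[
b_0-b_k\le\nm{x^{(0)}-x^{(k)}}\le\frac1\mu\nm{\nabla F(x^{(0)})-\nabla F(x^{(k)})}\le\frac{2(1+\beta)V}{\mu\eta}.
\]
Letting $k\to\infty$ bounds $b_0-s$ by the same quantity. Therefore $b_k\le s+2(1+\beta)\bg^kV/(\mu\eta)$.

Now average \eqref{eq:gen} and subtract \eqref{eq:X}. With $\Phi$ as in \eqref{eq:Phi}, and using $PQ=0$,
\[
\bar x^{(k+1)}-X_{k+1}=P\Big[T(\bar x^{(k)})-T(X_k)-h\big(\Phi(x^{(k)})-\Phi(\bar x^{(k)})\big)-\Delta_k+u^{(k)}\Big]-h\bar\xi^{(k+1)} .
\]
The term containing $\Phi$ has norm at most $hLb_k/2$. Applying Lemma~\ref{lem:rec} as in Proposition~\ref{prop:main}, and then \eqref{eq:beta},
\[
\nm{\bar x^{(k)}-X_k}\le A_k(h)+\eta J(h)+\Big(\frac12+(1+\beta)+\frac3{16}\Big)\kappa s\le A_k(h)+\eta E_4 .
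\]
Adding $b_k\le\bg^k\nm{x^{(0)}}+s$ bounds $\nm{x^{(k)}-X_k}$, and \eqref{eq:W2} gives both inequalities.

\end{document}
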